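# A Short Proof of the Hessian Formula in Switching Time Optimization for Bang-Bang and Singular Controls

Claude

*Autonomous unpublished manuscript*

**Abstract** Control-affine problems with $C^2$ data are considered along an extremal made of finitely many bang-bang and singular arcs, each given by a $C^2$ state feedback. A theorem of Vossen says that the second-order sufficient conditions for optimizing the switching times, the initial state and the final time can be checked with first-order variational derivatives of the state alone. We give a short, self-contained proof of this theorem, including explicit formulas for all entries of the Hessian. The proof is a Taylor expansion of one exact identity and needs no second-order variational equation. It also restores a jump term that is missing from one of the published entries.

**Keywords** Bang-bang control · Singular control · Induced optimization problem · Second variation

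## 1 Introduction

Once the sequence of arcs of a control is fixed, the switching times, the initial state and the final time become the variables of a finite-dimensional program, the induced optimization problem. For bang-bang controls, Agrachev/Stefani/Zezza [1] based a test for strong optimality on this program. Osmolovskii/Maurer [2] related its second-order sufficient conditions (SSC) to the quadratic form of Milyutin/Osmolovskii [3]. Vossen [4] admitted singular arcs in feedback form. His main result [4, Theorem 4.1] is that checking the SSC requires no variational derivatives of the state beyond the first order.

The route taken in [4], following [2], goes through the second-order variational derivatives of the state. Seven formulas describe them, four of which are families of initial value problems. These derivatives then drop out of seven separate formulas for the Hessian. The detailed proofs are deferred to a report [5]; our description rests on the journal article.

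Other approaches use other auxiliary objects. For switched systems, Xu/Antsaklis [6] differentiate value functions, Johnson/Murphey [7] integrate a second-order adjoint equation, and Stellato et al. [8] work with linear or linearized dynamics. In [1] and in Poggiolini/Stefani [9], the vector fields are transported by the reference flow. One can also fix the switching times by a change of time, as in Bayen/Pfeiffer [10] and Agrachev/Motta [11]. This yields the second variation in terms of the variations of the rescaled system, and a further calculation is needed to reach formulas like those of [4].

The proof given here needs none of these constructions. We evaluate each perturbed arc on its *unperturbed* time interval and multiply it by the *unperturbed* adjoint. This splits the Lagrangian exactly into three terms. Two are stationary with respect to the state, and the third consists of integrals over intervals as short as the perturbation. A first-order approximation of the state therefore determines all three to second order. One calculation covers all variables, and its only outside ingredient is the smooth dependence of solutions of ODEs on initial data.

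Both devices have precedents. Expanding the cost after adjoining the dynamics with a fixed adjoint is classical; see Bryson/Ho [12], [3] and Aronna et al. [13]. Arcs prolonged beyond the switching times are used for first-order sensitivity analysis by Saccon/van de Wouw/Nijmeijer [14], and the same idea underlies the discontinuity mappings in di Bernardo et al. [15]. Our contribution is their combination in identity (13) and the resulting proof. The theorem itself is due to [4], and for bang-bang controls to [2].

Sections 2 and 3 fix the setting, and Sect. 4 contains the proof. Section 5 checks the result on an explicit example, which also shows that a term must be added to [4, Eq. (59)]. As in [4], the SSC concern optimality among controls with the given structure.

## 2 The Control Problem and the Minimum Principle

For a state $x(t)\in\mathbb R^n$, a control $u(t)\in\mathbb R^m$ and a fixed or free final time $t_f$, consider

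$$
\begin{aligned}
\min\quad & g(p),\qquad p:=(x_0,x_f,t_f):=(x(0),x(t_f),t_f),\\
\text{s.t.}\quad & \dot x=f(t,x,u)=f_1(t,x)+f_2(t,x)u,\qquad \phi(p)=0,\qquad u(t)\in U.
\end{aligned}
\tag{1}
$$

Here $U$ is a product of compact intervals, $\phi$ takes values in $\mathbb R^r$, and $f_1,f_2,g,\phi$ are of class $C^2$. With row vectors $\lambda,\rho$ and a scalar $\rho_0\ge0$, put

$$
H:=\lambda f,\qquad \sigma:=H_u=\lambda f_2,\qquad l:=\rho_0g+\rho\phi .
$$

Throughout, $(\hat x,\hat u)$ is an *extremal* with endpoint vector $\hat p$. That is, it satisfies the constraints in (1), and there are multipliers $\rho_0,\rho$ and an absolutely continuous function $\lambda$ such that

$$
\dot\lambda=-H_x,\qquad \lambda(0)=-l_{x_0},\qquad \lambda(\hat t_f)=l_{x_f},
\tag{2}
$$

$$
H(t)=\min_{u\in U}H(t,\hat x(t),u,\lambda(t)),\qquad H(\hat t_f)=-l_{t_f}\ \text{ if $t_f$ is free}.
\tag{3}
$$

Omitted arguments are taken along the extremal. Subscripts denote partial derivatives, so $u$ and $\lambda$ are held fixed in $H_t$ and $H_x$.

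## 3 Induced Optimization Problem

### 3.1 Assumptions

**Assumption 3.1** There are times $0=\hat t_0<\hat t_1<\dots<\hat t_{d+1}=\hat t_f$ such that $\hat u(t)=u^i(t,\hat x(t))$ in the interior of $\hat J_i:=[\hat t_{i-1},\hat t_i]$. The feedback $u^i$ is $C^2$ near the graph of $\hat x$ over $\hat J_i$.

**Assumption 3.2** For every arc $i$ and control component $k$, either $u^i_k$ is constant (bang-bang case) or $\sigma_k\equiv0$ on $\hat J_i$ (singular case).

This is the setting of [4, Sect. 3.1]. There, singular components are also required to stay strictly between their bounds. That keeps the perturbed controls in $U$, but it plays no part in computing derivatives.

Let $h^i(t,x):=f(t,x,u^i(t,x))$. On $\hat J_i$ we write $h$ for $h^i$ and $u_x$ for $u^i_x$. By Assumption 3.2, the product of $\sigma_k$ with any derivative of $u^i_k$ vanishes along the extremal. Applying the product rule to $\lambda h^i=\lambda f_1+\sigma u^i$ therefore gives

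$$
\lambda h_t=H_t,\qquad \lambda h_x=H_x,\qquad (\lambda h)_{xx}=W:=H_{xx}+H_{xu}u_x+u_x^TH_{ux}.
\tag{4}
$$

For a piecewise continuous function $F$, let $F^{i\pm}$ be its one-sided limits at $\hat t_i$, and put

$$
[F]^i:=F^{i+}-F^{i-}\quad(1\le i\le d),\qquad [F]^{d+1}:=-F(\hat t_f).
\tag{5}
$$

Values at $\hat t_0,\dots,\hat t_d$ are understood as right limits, and values at $\hat t_f$ as left limits.

### 3.2 The Finite-Dimensional Problem

The variable is $z=(x_0,t_1,\dots,t_{d+1})$ with $t_{d+1}=t_f$, and $\hat z$ is its value for the extremal. We set $t_0:=0$. For $z$ near $\hat z$, define the arcs $x^i(\cdot,z)$ successively by

$$
\dot x^i=h^i(t,x^i),\qquad x^1(0,z)=x_0,\qquad x^{i+1}(t_i,z)=x^i(t_i,z).
\tag{6}
$$

We use the following standard fact [16, Chap. V]: the maximal solution of an ODE with $C^2$ right-hand side, as a function of time, initial time and initial value, has an open domain and is $C^2$. By induction on $i$, the arc $x^i$ is thus defined and $C^2$ on a neighborhood of $\hat J_i\times\{\hat z\}$. In particular, it is defined on all of $\hat J_i$, whichever way the switching times move.

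The state trajectory is $x(t,z):=x^i(t,z)$ for $t\in[t_{i-1},t_i]$. Its endpoint vector is $p(z):=(x_0,x_f(z),t_f)$, where $x_f(z):=x^{d+1}(t_f,z)$. The *induced optimization problem* is

$$
\min\ g(p(z))\qquad\text{s.t.}\qquad \Phi(z):=\phi(p(z))=0.
\tag{7}
$$

Its Lagrangian $\mathcal L(z):=l(p(z))$ is $C^2$, and the SSC of [4, Eq. (25)] read

$$
\mathcal L_z(\hat z)=0,\qquad \operatorname{rank}\Phi_z(\hat z)=r,\qquad \bar z^T\mathcal L_{zz}(\hat z)\bar z>0\quad\forall\,\bar z\in\operatorname{Ker}\Phi_z(\hat z)\setminus\{0\}.
\tag{8}
$$

A fixed final time is removed from $z$, and fixed initial values may be removed together with their constraints. Below, this only means that the corresponding components of $\bar z$ are zero.

## 4 Variational Derivatives in the Induced Problem

We treat the final time as one more switching time, at which the system stops. Thus $h^{d+2}:=0$ and $x^{d+2}(t,z):=x_f(z)$, which explains the last convention in (5).

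For $1\le i\le d+1$, the difference $x^{i+1}-x^i$ vanishes at $t_i$ and has the time derivative

$$
q^i(t,z):=h^{i+1}(t,x^{i+1}(t,z))-h^i(t,x^i(t,z)).
$$

Hence the gap between consecutive arcs at the unperturbed time $\hat t_i$ is

$$
x^{i+1}(\hat t_i,z)-x^i(\hat t_i,z)=-\int_{\hat t_i}^{t_i}q^i(t,z)\,dt.
\tag{9}
$$

### 4.1 Variational Derivatives of the States

For a direction $\bar z=(\bar x_0,\bar t_1,\dots,\bar t_{d+1})$, with $\bar t_f:=\bar t_{d+1}$, define

$$
\bar x(t):=x^i_z(t,\hat z)\bar z\quad\text{in the interior of }\hat J_i,\qquad \bar p:=p_z(\hat z)\bar z.
$$

At such a time $t$ we have $x(t,z)=x^i(t,z)$ for all $z$ near $\hat z$. So $\bar x$ is the first-order variational derivative of the state trajectory in the direction $\bar z$.

**Proposition 4.1** *The first-order variations are determined by*

$$
\bar x(0)=\bar x_0,\qquad \dot{\bar x}=h_x\bar x,\qquad [\bar x]^i=-[f]^i\,\bar t_i\quad(1\le i\le d),
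\tag{10}
$$

$$
\bar p=\big(\bar x_0,\ \bar x(\hat t_f)+f(\hat t_f)\bar t_f,\ \bar t_f\big).
\tag{11}
$$

*Proof* Differentiate the first two equations of (6) and equation (9) at $\hat z$, using $q^i(\hat t_i,\hat z)=[f]^i$. The case $i=d+1$ of (9) gives (11). □

Let $\eta_a$ and $\pi_a$ denote $\bar x$ and $\bar p$ when $\bar z$ is the $a$th unit vector. In the notation of [4],

$$
(\eta_1,\dots,\eta_{n+d+1})=(v^1,\dots,v^n,\ y^1,\dots,y^d,\ 0),
\tag{12}
$$

where $v^k=\partial x/\partial(x_0)_k$ and $y^i=\partial x/\partial t_i$. By (10), these functions solve $\dot\eta=h_x\eta$ with $v^k(0)=e_k$ and $y^i(\hat t_i)=-[f]^i$, and $y^i$ vanishes before $\hat t_i$. The vector $f(\hat t_f)$ in (11) is called $y^f$ in [4].

### 4.2 Variational Derivatives of the Lagrangian

In the next lemma, $\lambda$ is the adjoint of the extremal and does not depend on $z$.

**Lemma 4.1** *For all $z$ near $\hat z$,*

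$$
\begin{aligned}
\mathcal L(z)={}&\underbrace{l(p(z))+\lambda(0)x_0-\lambda(\hat t_f)x_f(z)}_{A(z)}
+\underbrace{\sum_{i=1}^{d+1}\int_{\hat J_i}\big(\lambda h^i(t,x^i)+\dot\lambda x^i\big)\,dt}_{B(z)}\\
&-\underbrace{\sum_{i=1}^{d+1}\int_{\hat t_i}^{t_i}\lambda(\hat t_i)\,q^i(t,z)\,dt}_{C(z)} .
\end{aligned}
\tag{13}
$$

*Proof* The integrand in $B$ is $\frac{d}{dt}(\lambda x^i)$. Collecting the boundary terms gives

$$
B(z)=\lambda(\hat t_f)x_f(z)-\lambda(0)x_0-\sum_{i=1}^{d+1}\lambda(\hat t_i)\big(x^{i+1}(\hat t_i,z)-x^i(\hat t_i,z)\big).
$$

By (9), this equals $\lambda(\hat t_f)x_f(z)-\lambda(0)x_0+C(z)$. □

**Proposition 4.2** *Along an extremal satisfying Assumptions 3.1 and 3.2, we have $\mathcal L_z(\hat z)=0$ and*

$$
\bar z^T\mathcal L_{zz}(\hat z)\bar z=\bar p^Tl_{pp}\,\bar p+\int_0^{\hat t_f}\bar x^TW\bar x\,dt-\sum_{i=1}^{d+1}\Big([H_t+H_xf]^i\,\bar t_i^{\,2}+2[H_x\bar x]^i\,\bar t_i\Big).
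\tag{14}
$$

*Proof* Put $z=\hat z+\varepsilon\bar z$. Then $p(z)=\hat p+\varepsilon\bar p+o(\varepsilon)$, and $x^i(t,z)=\hat x(t)+\varepsilon\bar x(t)+o(\varepsilon)$ uniformly in the interior of $\hat J_i$. We expand the three terms of (13).

As a function of $p$, the term $A$ has Hessian $l_{pp}$ and, by (2), gradient $(0,0,l_{t_f})$ at $\hat p$. The increment of $t_f$ is exactly $\varepsilon\bar t_f$. Hence

$$
A(z)-A(\hat z)=\varepsilon\,l_{t_f}\bar t_f+\tfrac12\varepsilon^2\,\bar p^Tl_{pp}\,\bar p+o(\varepsilon^2).
$$

By (2) and (4), the function $x\mapsto\lambda(t)h^i(t,x)+\dot\lambda(t)x$ has gradient zero and Hessian $W(t)$ at $\hat x(t)$. Its Taylor remainder is uniform in $t$, because $h^i_{xx}$ is continuous and $\hat J_i$ is compact. Hence

$$
B(z)-B(\hat z)=\tfrac12\varepsilon^2\int_0^{\hat t_f}\bar x^TW\bar x\,dt+o(\varepsilon^2).
$$

By the chain rule and (4), the integrand in $C$ has the first-order expansion

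$$
\lambda(\hat t_i)q^i(t,z)=[H]^i+[H_t+H_xf]^i\,(t-\hat t_i)+\varepsilon[H_x\bar x]^i+o(|t-\hat t_i|+|\varepsilon|).
$$

Integrating from $\hat t_i$ to $\hat t_i+\varepsilon\bar t_i$ gives, for either sign of $\varepsilon\bar t_i$,

$$
C(z)=\sum_{i=1}^{d+1}\Big(\varepsilon[H]^i\,\bar t_i+\tfrac12\varepsilon^2[H_t+H_xf]^i\,\bar t_i^{\,2}+\varepsilon^2[H_x\bar x]^i\,\bar t_i\Big)+o(\varepsilon^2).
$$

The coefficient of $\tfrac12\varepsilon^2$ in $A+B-C$ is the right-hand side of (14). The minimum in (3) is continuous in $t$, so $[H]^i=0$ for $i\le d$. The coefficient of $\varepsilon$ is therefore $(l_{t_f}+H(\hat t_f))\bar t_f$. It vanishes by (3) if $t_f$ is free, and because $\bar t_f=0$ otherwise. □

Formula (14) is all that the SSC require. To recover the individual entries listed in [4], we use the quantity $D^i(H):=-\frac{d}{dt}\big(\sigma(t)[\hat u]^i\big)\big|_{t=\hat t_i}$ from [3]. Differentiating

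$$
\sigma(t)[\hat u]^i=\lambda(t)\big(f(t,\hat x(t),\hat u^{i+})-f(t,\hat x(t),\hat u^{i-})\big)
$$

from the right or from the left gives

$$
D^i(H)=-[H_t]^i-[H_x]^if^{i\pm}+H_x^{i\pm}[f]^i,\qquad 1\le i\le d.
\tag{15}
$$

The two values agree, since they differ by $-[H_x]^i[f]^i+[H_x]^i[f]^i=0$.

**Corollary 4.1** *Under the assumptions of Proposition 4.2, for $a\le b$,*

$$
\mathcal L_{z_az_b}(\hat z)=\pi_a^Tl_{pp}\,\pi_b+\int_0^{\hat t_f}\eta_a^TW\eta_b\,dt+S_{ab},
\tag{16}
$$

*where, with $1\le j\le d$,*

$$
S_{ab}=\begin{cases}
0, & b\le n,\\
-[H_x]^j\eta_a(\hat t_j), & a<b,\ z_b=t_j,\\
D^j(H)-[H_x]^jy^j(\hat t_j), & a=b,\ z_b=t_j,\\
(H_x\eta_a)(\hat t_f), & a<b,\ z_b=t_f,\\
(H_t+H_xf)(\hat t_f), & a=b,\ z_b=t_f.
\end{cases}
$$

*Proof* Polarize (14). The $j$th summand contributes only if $z_a$ or $z_b$ is the variable $t_j$. If $z_a=t_j$ and $a<b$, it contributes nothing, because $\eta_b$ vanishes near $\hat t_j$.

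If $z_b=t_j$ and $a<b$, then $\eta_a$ is continuous at $\hat t_j$, and the contribution is $-[H_x]^j\eta_a(\hat t_j)$. If $z_a=z_b=t_j$ with $j\le d$, the contribution is

$$
-[H_t+H_xf]^j+2H_x^{j+}[f]^j=D^j(H)+[H_x]^j[f]^j,
$$

by (15) and $[H_xf]^j=[H_x]^jf^{j+}+H_x^{j-}[f]^j$. This is the third case, since $y^j(\hat t_j)=-[f]^j$. For $j=d+1$, convention (5) and $\eta_{n+d+1}=0$ give the last two cases. □

**Remark 4.1** Inserting (11) and (12) into (16) yields the seven formulas [4, Eqs. (58)–(64)], with one difference. The mixed derivative with respect to $(x_0)_k$ and $t_j$ contains the term $-[H_x]^jv^k(\hat t_j)$, which is absent from [4, Eq. (59)] as printed. The term agrees with the initial condition in [4, Eq. (46)], so the omission appears to be a misprint. It affects neither the statement of the main theorem of [4] nor the examples there, whose initial states are fixed.

### 4.3 Variational Derivatives of the Constraint Function

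Let $P$ be the matrix with columns $\pi_a$. Since $\Phi=\phi\circ p$, the chain rule gives

$$
\Phi_z(\hat z)=\phi_p(\hat p)P,
\tag{17}
$$

which is [4, Eq. (65)].

### 4.4 Main Result

**Theorem 4.1** (Vossen [4]) *Let the data of (1) be $C^2$, and let $(\hat x,\hat u)$ be an extremal satisfying Assumptions 3.1 and 3.2. Then the SSC (8) hold if and only if $\phi_p(\hat p)P$ has rank $r$ and the symmetric matrix with entries (16) is positive definite on the kernel of $\phi_p(\hat p)P$. Given the extremal and its multipliers, the only variational derivatives of the state needed for this test are the first-order derivatives $v^1,\dots,v^n$, $y^1,\dots,y^d$ and $y^f=f(\hat t_f)$.*

*Proof* The first condition in (8) holds by Proposition 4.2. The other two involve only $\Phi_z(\hat z)$ and $\mathcal L_{zz}(\hat z)$, which are given by (17) and (16). By (11) and (12), these formulas contain no variational derivatives other than those listed. □

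**Remark 4.2** First-order variations determine the Hessian even without extremality and without Assumption 3.2. Along any trajectory satisfying Assumption 3.1, define $\lambda$ by $\dot\lambda=-\lambda h_x$ and $\lambda(\hat t_f)=l_{x_f}$. Then (14) holds with $\lambda h_t$, $\lambda h_x$ and $(\lambda h)_{xx}$ in place of $H_t$, $H_x$ and $W$. Indeed, the only change in the three expansions is an additional term $\varepsilon(l_{x_0}+\lambda(0))\bar x_0$ in $A$, which is linear in $\varepsilon$.

## 5 An Example

The following bang-singular problem has a free initial value, the fixed final time $t_f=2$ and a parameter $c\in\mathbb R$:

$$
\begin{aligned}
\min\quad & x_2(2)+\tfrac12x_1(0)+\tfrac c2\,(x_1(0)-1)^2,\\
\text{s.t.}\quad & \dot x_1=u,\qquad \dot x_2=\tfrac12x_1^2+x_1u,\qquad x_2(0)=0,\qquad |u|\le1.
\end{aligned}
$$

Take $u^1=-1$, $u^2=0$, $\hat t_1=1$ and $\hat x_1(t)=\max\{1-t,0\}$. Conditions (2) and (3) hold with

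$$
\rho_0=1,\qquad \rho=-1,\qquad \lambda=\big(\tfrac12\hat x_1^2-\hat x_1,\ 1\big),\qquad \sigma=\tfrac12\hat x_1^2.
$$

The first arc is thus bang-bang and the second is singular.

We have $W=\operatorname{diag}(1,0)$, $[H_x]^1=(1,0)$ and $D^1(H)=0$. The first component of $v^1$ equals $1$ on $[0,2]$, and that of $y^1$ equals $-1$ on $[1,2]$. In the free variables $(\alpha,t_1)$, where $\alpha:=x_1(0)$, the three terms of (16) are

$$
\mathcal L_{zz}(\hat z)=\begin{pmatrix}c&0\\0&0\end{pmatrix}+\begin{pmatrix}2&-1\\-1&1\end{pmatrix}+\begin{pmatrix}0&-1\\-1&1\end{pmatrix}=\begin{pmatrix}c+2&-2\\-2&2\end{pmatrix}.
\tag{18}
$$

Direct integration gives the induced cost

$$
\tfrac16\big(\alpha^3-(\alpha-t_1)^3\big)+\tfrac12(3-t_1)(\alpha-t_1)^2-\tfrac12\alpha^2+\tfrac12\alpha+\tfrac c2(\alpha-1)^2,
$$

whose Hessian at $(1,1)$ is indeed (18). The SSC hold exactly when $c>0$.

Without the term discussed in Remark 4.1, the off-diagonal entries of (18) would be $-1$. For $c=-1$ the resulting matrix would be positive definite, although $(1,1)$ is then a saddle point of the induced cost.

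## 6 Conclusions

For extremals with finitely many bang-bang and singular arcs in $C^2$ feedback form, the gradient and the Hessian of the induced Lagrangian both follow from identity (13). The identity also explains why first-order variations suffice. The transversality conditions make the endpoint term stationary in the state, the adjoint equation does the same for the integral term, and the switching terms already carry a factor $t_i-\hat t_i$. Second-order variational derivatives of the state are therefore needed neither in the test nor in the calculation that leads to it.
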